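# Best-First State Merging: A Tight Analysis of Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

State merging builds a hidden Markov model by joining groups of observations until no two groups are similar. The result is locally minimal, which says little about its size. We study the criterion of Dixon, Dolan and Khosla, under which two groups may be joined if the sum of squared deviations of their union is at most a threshold. We show that on $n$ observations in any fixed dimension, always merging the most similar pair yields at most $O(\log\log\log\log n)$ times the smallest possible number of states. We also construct observations on a line that attain this ratio, so the fourfold logarithm is the exact order. Both bounds hold however ties are broken. In contrast, the online form of the algorithm can exceed the minimum by a factor of order $n/\log n$, even when the observations arrive in random order.

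## 1 Introduction

A hidden Markov model with too many states is slow to evaluate and hard to estimate. Dixon, Dolan and Khosla (2004) learn such a model from the waypoints of robot programs by grouping the waypoints into nodes, each of which becomes a state. A grouping is *$\epsilon$-compact* if the sum of squared deviations is at most $\epsilon$ in every node and exceeds $\epsilon$ in the union of any two nodes. They prove that their algorithm returns an $\epsilon$-compact grouping, and they remark that another order of merging might leave fewer nodes. We ask how many fewer.

Their paper describes two procedures. Its overview starts with one node per waypoint and repeatedly merges the most similar pair; we call this `Best-First`. Its pseudocode, `Learn-Structure`, reads the waypoints one at a time and places each in the most similar node that can hold it. Compactness does not distinguish between the two.

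In this paper, we show that their sizes can be very different. In every fixed dimension, the worst ratio of the number of nodes left by `Best-First` to the global minimum, over inputs of at most $n$ waypoints, is

$$\Theta(\log\log\log\log n).$$

For `Learn-Structure` the ratio is $\Omega(n/\log n)$, even after shuffling.

We review earlier work in Section 2 and prove the upper bound in Section 3. The lower bounds are divided into the offline case (Section 4) and the online case (Section 5). Section 6 gives conclusions.

## 2 Related Work

Stolcke and Omohundro (1994) used best-first merging to induce hidden Markov models, with a Bayesian criterion. With the sum-of-squares criterion, `Best-First` is a classical agglomerative method, known in numerical taxonomy as MNSSQ (see Podani, 1989). We know of no earlier approximation guarantee for it.

The closest analyses concern other merging rules. Ackermann et al. (2014) proved that complete linkage approximates the best diameter of $k$ clusters within $O(\log k)$ in fixed dimension, and Großwendt and Röglin (2017) improved this to a constant. Ward's method minimizes the *increase* in the sum of squares, whereas `Best-First` minimizes its new value. Großwendt et al. (2019) showed that Ward's method approximates $k$-means within a constant on the line and can lose a factor $\Omega((3/2)^d)$ in dimension $d$. These results fix the number of clusters and compare costs. We fix the permitted cost and compare numbers of clusters, as in unit clustering, where the online greedy rule has an unbounded ratio (Dumitrescu & Tóth, 2017).

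Several of our tools are borrowed. Lemma 2 is a variant of the approximate centroid sets of Matoušek (2000), proved with the farthest-first ordering of Gonzalez (1985). Bounding the merges of a phase by packing follows Ackermann et al. (2014), and Theorem 6 uses the exponential grid of Har-Peled and Mazumdar (2004). The function $F$ below is the cost of facility location with squared distances, also called the DP-means objective (Kulis & Jordan, 2012). Other algorithms approximate it within a constant (Jain & Vazirani, 2001); our subject is what merging itself achieves.

## 3 The Merging Algorithm

### 3.1 Representing Nodes

The input is a multiset of $n$ waypoints in $\mathbb R^d$. A linear change of coordinates turns the precision matrix of Dixon et al. into the identity. A node $A$ has size $w_A$, mean $m_A$ and *load* $e(A)=\sum_{x\in A}\|x-m_A\|^2$. We use the standard identities

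$$\sum_{x\in A}\|x-p\|^2=e(A)+w_A\|m_A-p\|^2, \tag{1}$$

$$e(A\cup B)=e(A)+e(B)+\Delta(A,B),\qquad \Delta(A,B)=\frac{w_Aw_B}{w_A+w_B}\|m_A-m_B\|^2. \tag{2}$$

```
Algorithm Best-First
1: create one node for each waypoint
2: while some two nodes have e(A ∪ B) ≤ ε
3:     merge any pair that minimizes e(A ∪ B)
```

A merge has *parts* $A$ and $B$, *height* $h=e(A\cup B)$ and *increment* $\Delta(A,B)$. Load is monotone under inclusion, so heights never decrease.

Let $K$ be the final number of nodes and $W$ their total load, which is the sum of all increments. Let $k$ be the least number of nodes in any partition with loads at most $\epsilon$. A partition attaining $k$ is necessarily $\epsilon$-compact.

Logarithms are to base 2, $\log^{(4)}$ is the fourfold logarithm, and $n$ is large. Implied constants depend only on $d$.

### 3.2 Analysis Overview

For $\epsilon=0$ we have $K=k$, so in this section we rescale to $\epsilon=1$. For a finite nonempty set $Z$, put $c_A(Z)=\sum_{x\in A}\operatorname{dist}(x,Z)^2$, and let $c(Z)$ be the same sum over all waypoints. Define

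$$F(\tau)=\min_Z\big(\tau|Z|+c(Z)\big).$$

Let $Z_0$ be the set of means of an optimal partition. Then $c(Z_0)\le k$, and the nondecreasing function $F$ satisfies $F(\tau)\le(1+\tau)k$. The first lemma reduces the problem to bounding $W$.

**Lemma 1.** *For $0<t\le1$, at most $(6W+5k)/t$ nodes remain after the merges of height at most $t$.*

*Proof.* Let $z_A\in Z_0$ be nearest to $m_A$. The triangle inequality gives $w_A\|m_A-z_A\|^2\le2e(A)+2c_A(Z_0)$. By Equation 1, the sums $\sum_{x\in A}\|x-z_A\|^2$ total at most $3W+2k$. Two nodes with the same $z_A$ cannot both have a sum of at most $t/2$, since their union would have load at most $t$. Hence there are at most $k+(6W+4k)/t$ nodes. □

*Band $t$* consists of the merges with heights in $(t,2t]$. We bound the increments in one band by a difference of values of $F$, plus a small fraction of the heights (Section 3.4). We then show that the heights of the merges that matter have a small sum over long runs of bands (Section 3.5). Both steps rest on the next two lemmas.

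### 3.3 Bounding Slack

**Lemma 2.** *Let $Z$ be finite and nonempty, and let $0<\theta\le1/3$. There is a set $Y\supseteq Z$ of size $O(\theta^{-4d}|Z|)$ such that, for every point $p$ and every $\rho>0$, one of the following holds:*

*(a) $\operatorname{dist}(p,Y)\le\theta\rho$;*

*(b) there is $z\in Z$ such that every multiset over $Z$ with mean squared distance at most $8\rho^2$ from $p$ has its mean within $17\theta\rho$ of $z$.*

*Proof.* Order $Z$ so that each $z_i$ is farthest from its predecessors, at distance $r_i$. For each $i\ge2$, add to $Z$ a $(\theta^2r_i/3)$-net of the ball of radius $5r_i/\theta^2$ about $z_i$. This defines $Y$. Let $Z'$ consist of the points of $Z$ within $\rho/\theta$ of $p$.

Suppose two points of $Z'$ are at distance $\ell>\theta\rho$. Take the shortest prefix of the ordering that comes within $\ell/4$ of every point of $Z$. It has distinct members within $\ell/4$ of these two points, and the later one, $z_i$, satisfies $\ell/4<r_i\le3\ell/2$. Then $\|p-z_i\|\le5r_i/\theta^2$. Since $\ell\le2\rho/\theta$, we also have $\theta^2r_i/3\le\theta\rho$. Thus (a) holds.

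Otherwise $Z'$ has diameter at most $\theta\rho$. If it is empty, (b) is vacuous. If not, fix $z\in Z'$. Each $z'\in Z\setminus Z'$ satisfies $\|z'-z\|\le2\|z'-p\|\le2\theta\|z'-p\|^2/\rho$. Averaging over the multiset gives (b). □

**Definition 1.** A part $A$ of a merge of height $h$ has *slack* $u(A)=h/2-e(A)$. The *offset* of a node $A$ from a set $Y$ is $b_Y(A)=w_A\operatorname{dist}(m_A,Y)^2$.

The two slacks of a merge add up to its increment. Nodes with much slack must be far apart, or they would have merged with each other. It follows that a merge can seldom reduce an offset by more than half.

**Lemma 3.** *Let $Y$ be finite and nonempty, and let $0<\theta\le1$. All but $O(\theta^{-2}|Y|)$ parts in band $t$ satisfy*

$$u(A)\le\tfrac12b_Y(A)+\theta t. \tag{3}$$

*If both parts of a merge satisfy Equation 3, then*

$$b_Y(A\cup B)\ \ge\ \tfrac12\big(b_Y(A)+b_Y(B)\big)-2\theta t\ \ge\ \Delta(A,B)-4\theta t. \tag{4}$$

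*Proof.* A part violating Equation 3 has load below $t$ and offset below $2t$. Classify such parts by the point $y\in Y$ nearest to $m_A$, the orthant of $m_A-y$, and the height and offset, each to within $\theta t$. There are $O(\theta^{-2}|Y|)$ classes.

Suppose $A$ and $A'$ share a class, with offsets $b$ and $b'$, and $A$ is merged no later than $A'$. Both are present when $A$ is merged, so the greedy choice implies

$$\Delta(A,A')\ge u(A)+u(A')-\tfrac12\theta t>\tfrac12(b+b')+\theta t.$$

Their common orthant gives $\|m_A-m_{A'}\|^2\le\|m_A-y\|^2+\|m_{A'}-y\|^2$. Hence $\Delta(A,A')\le\max(b,b')\le\frac12(b+b')+\frac12\theta t$, a contradiction.

For the second claim, apply Equation 1 at the point of $Y$ nearest to $m_{A\cup B}$. This gives $b_Y(A\cup B)\ge b_Y(A)+b_Y(B)-\Delta$. Equation 3 gives $\Delta\le\frac12(b_Y(A)+b_Y(B))+2\theta t$, and Equation 4 follows. □

### 3.4 Bounding One Band

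From now on, $a=4d+2$.

**Lemma 4.** *Let $0<\delta\le1/3$. Any $H$ parts of positive slack in band $t$ have total slack*

$$O\big(F(t/\delta^a)-F(t\delta^a)+\delta tH\big).$$

*The same bound holds for the total increment of any $H$ merges in band $t$.*

*Proof.* Let $\tau=t/\delta^a$, let $Z$ attain $F(\tau)$, and take $Y$ from Lemma 2 with $\theta=\delta$. The parts violating Equation 3 have total slack $O(\tau|Z|)$.

Consider any other part $A$, and put $\rho^2=t/w_A$. Let $G_A$ be a $\delta\rho$-net of the ball of radius $\rho/\delta$ about $m_A$, containing $m_A$ and of size $O(\delta^{-2d})$. Let $s_A=c_A(Z)-c_A(Z\cup G_A)$. We claim that $u(A)=O(s_A+\delta t)$.

Since $e(A)<t$, the case $c_A(Z)>2t$ gives $s_A>t\ge u(A)$. Otherwise, move every waypoint of $A$ to its nearest point of $Z$. The moved points have mean squared distance at most $6\rho^2$ from $m_A$. The waypoints inside the ball contribute at most $s_A+\delta^2t$ to $c_A(Z)$, and at most $\delta^2w_A$ waypoints lie outside it. By Cauchy–Schwarz on each group, the mean moves by a vector $v$ with

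$$w_A\|v\|^2\le2(s_A+\delta^2t)+4\delta^2t.$$

Either case of Lemma 2, with $p=m_A$, now gives $b_Y(A)=O(s_A+\delta^2t)$. Equation 3 proves the claim.

The $H$ parts have loads below $t$, so they are all present when the band starts and are disjoint. Adding all the nets to $Z$ therefore shows that

$$F(t\delta^a)\le t\delta^a|Z|+O(\delta tH)+c(Z)-\sum_As_A.$$

Subtracting this from $F(\tau)=\tau|Z|+c(Z)$ bounds $\frac12\tau|Z|+\sum_As_A$ as required. Finally, an increment is at most twice the larger of its two slacks. □

Write $t_j=2^{-j}$ for $j\ge1$. For fixed $\delta$, the differences in Lemma 4 telescope:

$$\sum_{j\ge i}\big(F(t_j/\delta^a)-F(t_j\delta^a)\big)\le\lceil2a\log(1/\delta)\rceil\,F(t_i/\delta^a). \tag{5}$$

Call a merge *lopsided* if one part has load below a quarter of the height. In band $t$, that part has slack above $t/4$. Apply Lemma 4 to these parts, with $\delta$ a constant small enough to absorb the term $\delta tH$. Equation 5 then shows that the heights of all lopsided merges sum to $O(k)$.

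### 3.5 Bounding Reuse of Load

Write each waypoint as $x=z(x)+\xi(x)$, where $z(x)$ is its nearest point of $Z_0$. Let $\Delta^z$ and $\Delta^\xi$ be the increments obtained by replacing $x$ with $z(x)$ and $\xi(x)$. Then $\Delta\le2\Delta^z+2\Delta^\xi$. By Equation 2, the values $\Delta^\xi$ sum to at most $c(Z_0)\le k$.

**Definition 2.** A merge forming $U$ in band $t_j$, with $j\le\lceil\log n\rceil$, is *costly* if

$$c_U(Z_0)<e(U),\qquad \Delta>4\Delta^\xi,\qquad \Delta>\frac{t_j}{30j^2}.$$

Consider the sum of $\max(0,e(U)-c_U(Z_0))$ over the current nodes. It starts at zero and ends at no less than $W-k$. A merge raises it by at most $\Delta$, and only if the first condition holds. Merges failing the second condition contribute at most $4k$. By Lemma 1, those failing the third contribute at most $(6W+5k)/18$. Merges of height at most $1/n$ contribute at most 1. Therefore

$$W=O\Big(k+\sum_{\text{costly}}\Delta\Big). \tag{6}$$

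The smaller part of a costly merge turns out to have a tiny offset, while the merged node usually has a large one. Since offsets decay slowly, the same load cannot soon serve as a smaller part again.

**Lemma 5.** *For $L\ge2$, the heights of the costly merges in bands $t_1,\dots,t_L$ sum to $O((W+k)\log L)$.*

*Proof.* By Lemma 1, each band contributes $O(W+k)$. It suffices to prove the same bound for the whole block of bands $t_j,\dots,t_{j+\ell-1}$, where $\ell=\lfloor j/(10a)\rfloor$ and $j$ exceeds a constant, because $O(\log L)$ such blocks cover the remaining bands.

The heights in the block lie in $(t,2^\ell t]$, where $t=t_{j+\ell-1}$. Put $\theta=2^{-5\ell}$ and $\sigma=\theta2^\ell t$, and take $Y$ from Lemma 2 applied to $Z_0$. Call a merge *regular* if it is not lopsided and both parts satisfy Equation 3 in its band. Since $\theta^{-a}\le2^{j/2}$, each band has $O(2^{j/2}k)$ violating parts. The irregular merges of the block thus have total height $O(k)$.

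Let a costly merge of height $h$ have parts with $w_B\le w_A$. Apply Lemma 2 with $p=m_B$ and $\rho^2=h/w_B$. Equation 2 gives $\|m_A-m_B\|^2\le2\rho^2$. Also $c_{A\cup B}(Z_0)<h$, so the images of $A$ and $B$ under $z(\cdot)$ both have mean squared distance at most $8\rho^2$ from $p$. Case (b) would give $\Delta^z\le(34\theta)^2h$. For large $j$, this contradicts $\Delta^z>\Delta/4>h/(960j^2)$. Hence case (a) holds, and

$$b_Y(B)\le\theta^2h\le\sigma. \tag{7}$$

Start the block with no nodes marked. Mark a new node if its merge is regular and either is costly or has a marked part. Every marked node $U$ then descends from a regular costly merge through a chain of further regular merges. Each of these multiplies the load by at least $4/3$, so there are at most $3\ell$ of them. By Equation 4, the quantity $b_Y+4\sigma$ starts at no less than $t/(120j^2)$ and at most halves at each step. For large $j$,

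$$b_Y(U)+4\sigma\ge\frac{2^{-3\ell}t}{120j^2}=\frac{2^\ell\sigma}{120j^2}>5\sigma.$$

By Equation 7, the smaller part of a costly merge is never marked.

Each regular costly merge therefore raises the total load of the current marked nodes by at least a quarter of its height. Other regular merges do not lower this total, and an irregular merge lowers it by at most its height. The total never exceeds $W$, which proves the bound. □

### 3.6 Bounding the Number of Nodes

**Theorem 6.** *For every input in $\mathbb R^d$, every threshold and every way of breaking ties, `Best-First` leaves $K=O(k\log^{(4)}n)$ nodes.*

*Proof.* Every waypoint lies within distance 1 of $Z_0$. Around each point of $Z_0$, and for each dyadic radius $r\in[1/n,1]$, take an $(r/\log n)$-net of the ball of radius $r$. These $O(k\log^{d+1}n)$ points have cost $O(k/\log^2n)$. Hence

$$F(\tau)=O(k/\log n)\quad\text{for }\tau\le(\log n)^{-d-2}. \tag{8}$$

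Let $\delta_0$ be a small constant, and let $L=\lceil\log(\delta_0^{-a}\log^{a+d+2}n)\rceil$. Apply Lemma 4 to the $H_j$ costly merges of band $t_j$, with

$$\delta_j=\begin{cases}\delta_0\max(2^{-j/a},\,1/\log L)&\text{if }j\le L,\\ \delta_0/\log n&\text{if }j>L.\end{cases}$$

Lemmas 1 and 5 give $\sum_j\delta_jt_jH_j\le\delta_0\cdot O(W+k)$, with a constant independent of $\delta_0$. Fix $\delta_0$ so that this term contributes at most $(W+k)/2$ to the right side of Equation 6.

The differences of $F$ fall into three ranges.

- For $j\le a\log\log L$, each is at most $F(\delta_0^{-a})=O(k)$.
- For $a\log\log L<j\le L$, they sum to $O(k\log\log L)$ by Equation 5.
- For $L<j\le\lceil\log n\rceil$, they sum to $O(k)$ by Equation 8.

Thus $W=O(k\log\log L)$. Since $L=O(\log\log n)$, Lemma 1 with $t=1$ completes the proof. □

## 4 Offline Merging

In this section, we show that Theorem 6 is tight on a line. The input contains a few tight groups of waypoints, called cohorts, which an optimal partition covers cheaply. `Best-First` instead merges their pieces into distant nodes. The resulting load is passed on to later cohorts, so that the same mistake is repeated at a larger scale.

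### 4.1 Methodology

**Sites.** Let $\Lambda$ be a large integer. A *site* of level $\ell\ge1$ and coordinate $v>0$ consists of $\Lambda^{2\ell}$ waypoints at $v\Lambda^{-\ell}$. Coincident waypoints merge first, so we may start with one node per site.

The level of a node $A$ is the highest level of its sites. Its *key* $\kappa(A)$ is the sum of $v^2$ over its sites. If its top-level sites have coordinates $v_1,\dots,v_q$, put $b(A)=(v_1+\dots+v_q)^2/q$. With $N$ sites in all, Equation 1 at $p=0$ gives

$$e(A)=\kappa(A)-b(A)+O(N^2\max v^2/\Lambda). \tag{9}$$

We omit the last term until the end of Lemma 7. If $B$ has a lower level than $A$, then

$$e(A\cup B)=e(A)+\kappa(B),\qquad\Delta(A,B)=b(B). \tag{10}$$

**Rounds.** Let $J$ be a large integer; $o(1)$ refers to $J\to\infty$. Put

$$S=J2^J,\qquad\gamma=4^{-J},\qquad\psi_i=(1+2^{2-J})^i,\qquad\psi_{ij}=\psi_i\big(1+(j+1)\gamma\big).$$

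Stage $i$, for $0\le i\le S$, consists of a *twin round*, $g_i$ *feeding rounds*, an *idle round* and $J$ *gain rounds*, in that order. Number all rounds consecutively so that the first feeding round is round 0.

Round $r$ in stage $i$ has *unit* $s=\psi_i2^r$. Let $r_i$ be the first gain round of the stage and $\lambda_i$ its unit. Its first feeding round has unit $\phi_i=2^{-g_i-1}\lambda_i$, and $\phi_{i+1}=(2^{J+1}+8)\lambda_i$. Set $E_{-1}=0$ and

$$E_i=\tfrac12\lambda_i+\sum_{j=0}^{J-1}\psi_{ij}2^{r_i+j}=\big(2^J-\tfrac12+o(1)\big)\lambda_i,\qquad 5y_i^2=\phi_i-2E_{i-1}.$$

For $i\ge1$, this gives $y_i^2=(1.8+o(1))\lambda_{i-1}$.

**The input.** There are three kinds of site.

- There are $H_S=2^{10J}$ *terminals*, each with coordinate $\sqrt{\lambda_S}$.
- For $0\le i\le S$ and $0\le j<J$, *cohort* $(i,j)$ is *born* in stage $p=\max(0,i-\lfloor2^{J-j-5}\rfloor)$. It has $H_i2^{r_i+j-r_p+1}$ sites. Their coordinates start at $\sqrt{(\psi_{ij}-\psi_p)2^{r_p-1}}$ and increase in steps of $2\sqrt{\phi_p}$.
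- Stage $i$ has $C_i(2^{g_i}-1)$ *twin pairs*, each with coordinates $y_i$ and $2y_i$.

Here $C_i$ is $H_i$ plus the number of cohort sites born in stage $i$, and

$$g_i=\lceil6\log C_i\rceil,\qquad H_{i-1}=C_i(2^{g_i+1}-1).$$

These counts are determined in the order $i=S,\dots,0$, because $r_{i'}-r_i$ depends only on $g_{i+1},\dots,g_{i'}$.

Each terminal, cohort and twin pair has its own level. From the bottom up come the twins of stage 0, the cohorts born in stage 0, the twins of stage 1, and so on, with the terminals on top. Thus $H_i$ sites lie above those of stage $i$, and $N=H_{-1}$.

**Size.** We have $2^{r_i-r_{i-1}}=2^{J+2+g_i}\le(H_{i-1}/H_i)^2$. A cohort born in stage $i$ therefore has at most $2^{-9J}H_i^2$ sites. Hence $C_i\le H_i^2$ and $H_{i-1}\le H_i^{15}$, so $\log\log N=O(S)$. Also $2^{r_S}\le N^2$, so every $v^2$ is $O(N^3)$. We take $\Lambda=N^7$. Then $n\le N\Lambda^{2N}$, and

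$$\log^{(4)}n\le2J. \tag{11}$$

### 4.2 The Order of Merges

Cohort $(i,j)$ is *live* from the idle round of its birth stage through round $r_i+j$, when it is *used*. A node is *waiting* if its top site is a terminal, an unpaired twin, or a site of a cohort that is not yet live. We plan the following merges in stage $i$.

| Round | Planned merges |
|---|---|
| Twin | The two nodes of each twin pair of stage $i$ merge into a *fuel* node. |
| Feeding | Each waiting node takes one fuel node, and the remaining fuel nodes pair up. |
| Idle | Waiting nodes do not merge. |
| Gain round $r_i+j$ | Each waiting node takes one node of cohort $(i,j)$. |

In every round, the nodes within each live cohort not being used also pair up. Nodes of the same type are interchangeable in this plan.

The counts are consistent. The $C_i$ waiting nodes exhaust the fuel in exactly $g_i$ rounds, and cohort $(i,j)$ has $H_i$ nodes when it is used. Live cohorts always lie below all fuel, and both lie below all waiting nodes.

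**Lemma 7.** *For large $J$ and $\epsilon=2^J\lambda_S$, `Best-First` follows this plan under every way of breaking ties, and stops with $K=H_S$ nodes.*

*Proof.* By Equations 9 and 10, the plan gives the following nominal values at the start of round $r$ in stage $i$. We bound the errors in them at the end.

- A waiting node has load $E_{i-1}$ in the twin round. In other rounds it has load $s-\chi$. Here $\chi=\phi_i-E_{i-1}$ in feeding rounds, $\chi$ is negligible in the idle round, and $\chi=(\frac12+o(1))\lambda_i$ in gain rounds.
- A fuel node has key $s$ and $b=4.5y_i^2\le\chi-\phi_i/10$.
- A node of a live cohort $(i',j)$ born in stage $p$ has load $\psi_p2^r\in[7s/8,s]$ and key $\psi_{i'j}2^r\ge(1+\gamma)s$.

The last item uses $\psi_p\ge(1-2^{-j-3})\psi_{i'}$. The coordinates also give $\Delta\ge2\phi_i$ for two waiting nodes above the twins of stage $i$, and $\Delta\ge0.8\lambda_i$ for two waiting nodes above all sites of stage $i$.

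We show that each unplanned pair has a greater height than a planned merge of one of its members, or than every planned merge of the round. A planned merge stays available to a node until that node is merged, so this suffices. All planned heights are at most $2s$.

*Different cohorts.* Nodes of loads $e$ and $e'$ from different live cohorts have height at least $e+e'+\gamma s$. Their planned heights are at most $2e$ and $2e'$; for the cohort in use, this is checked below.

*Twin round.* Twins have height $2E_{i-1}+y_i^2/2$. One of them with any other waiting node has height at least $2E_{i-1}+y_i^2$. Two other waiting nodes have height at least $2\phi_i=4s$. For $i\ge1$, a waiting node with a cohort node has height at least $2s-5\lambda_{i-1}$, while pairs within a cohort have height at most $2\psi_{i-1}2^r=2s-8\lambda_{i-1}$. For $i=0$, no cohort is live.

*Feeding round.* A waiting node with fuel has height $2s-\chi$. Two fuel nodes have the greater height $2s-b$, so all waiting nodes are fed first. Two waiting nodes have height at least $2s-2\chi+2\phi_i\ge2s$. Taking a cohort node in place of lower-level fuel adds at least $\gamma s$.

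*Idle round.* A waiting node with a cohort node has height at least $(2+\gamma)s$. Two waiting nodes have height at least $3s$.

*Gain round.* The planned height for waiting nodes is $2s-(\frac12+o(1))\lambda_i$. Two waiting nodes have height at least $2s-(0.2+o(1))\lambda_i$. Nodes of the cohort in use have load at least $s-\lambda_i/8$, so two of them have height at least $2s-\lambda_i/4$. Every other live cohort has a key larger by at least $\gamma s$.

*New nodes.* A pair involving a node formed in the round contains three nodes from its start. In the first twin round, its height is at least $y_0^2$. In other twin rounds and in idle rounds, it is at least $21s/8$. In feeding and gain rounds, Equation 10 and the separation of waiting nodes give at least $\min(21s/8,\,3s-\chi)$. This exceeds $2.4s$ except in round 0, where it is $2s$ and the planned heights are at most $1.1s$.

*Errors.* The nominal values neglect two quantities, both introduced in the idle round of stage $i$: the deficit $\chi\le\phi_i$, and the spread of coordinates in each cohort born there. These cause errors of $O(C_i2^{-g_i/2}s)=O(s/C_i^2)$. From one round to the next, errors at most add in pairs while the unit at least doubles. The spread contributes at most $4C_i^2\phi_i$ per top site to the load of a cohort node, which is within the same bound.

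Since $C_{i-1}\ge2^{g_i}C_i$, the accumulated error is always $o(\gamma s)$, and it is $o(\phi_i)$ in the feeding rounds of stage $i$. Every comparison above has margin at least $\gamma s/2$, or at least $\phi_i/10$ in a feeding round. The error $O(N^{-2})$ in Equation 9 is also negligible against these margins.

All planned heights are below $\epsilon$. At the end, $H_S$ nodes remain, each with load above $\epsilon/2$, so the algorithm stops. □

### 4.3 Comparison with the Minimum

**Theorem 8.** *For every large $n$, there is an input of at most $n$ waypoints on a line, and a threshold, for which every run of `Best-First` leaves $K=\Omega(k\log^{(4)}n)$ nodes.*

*Proof.* In the input above, assign each cohort to a center at its first site, and assign all other sites to the origin. Let $c$ be the total squared distance to the centers.

The terminals cost $H_S\lambda_S$. The twins of stage $i\ge1$ cost $O(H_{i-1}\lambda_{i-1})$, and those of stage 0 cost at most $C_0\lambda_0$. The cohorts born in stage $i$ cost at most $4C_i^3\phi_i\le\lambda_i$. Hence

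$$c=O\Big(C_0\lambda_0+\sum_{i=0}^SH_i\lambda_i\Big).$$

For $i\ge2^J$ and $j\le J-5$, cohort $(i,j)$ has $\psi_p\le\psi_i/(1+2^{-j-3})$. Each of its $H_i$ merges with waiting nodes therefore has increment at least $\lambda_i/10$. All increments together are at most $K\epsilon$, so

$$\sum_{i\ge2^J}H_i\lambda_i=O(K\epsilon/J).$$

For the earlier stages, note that a round at most halves the number of nodes. At least $C_i$ nodes enter round $r_i-1$, so $C_i\lambda_i\le2K\epsilon\,\psi_i/\psi_S$. Since $\psi_i=O(1)$ for $i<2^J$ and $\psi_S\ge5^J$, these stages contribute $o(K\epsilon/J)$. Thus $c=O(K\epsilon/J)$.

Pack the waypoints of each center into groups whose squared distances to it sum to at most $\epsilon$, leaving at most one group with a sum of $\epsilon/2$ or less. By Equation 1, these groups have load at most $\epsilon$. Therefore

$$k\le1+(S+1)J+2c/\epsilon=O(K/J).$$

By Equation 11, we may take $J=\lfloor\frac12\log^{(4)}n\rfloor$. □

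## 5 Online Merging

`Learn-Structure` adds each arriving waypoint to the node whose resulting load is least, and creates a new node if that load would exceed $\epsilon$. A new node thus attracts waypoints regardless of whether an older node is closer to them. Shuffling the input does not prevent this.

**Theorem 9.** *Let $n/2$ waypoints equal 0 and $n/2$ equal 1, and let $\epsilon=18\ln n$, so that $k\le2$. For large $n$, if the waypoints arrive in uniformly random order, `Learn-Structure` creates at least $n/(90\ln n)$ nodes with probability at least $1-2/n$.*

*Proof.* Hoeffding's (1963) inequality holds for sampling without replacement. It shows that a given run of $q$ consecutive waypoints has its mean outside $[1/3,2/3]$ with probability at most $2\exp(-q/18)$. With probability at least $1-2/n$, no run of length $q\ge3\epsilon$ does so, and each such run then has load at least $2q/9$.

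One waypoint raises a load by at most 1. When a node is created, every older node therefore has load above $\epsilon-1$. The new node takes every arriving waypoint until its load exceeds $\epsilon-2$ or the input ends. This run has length $q\le4.5\epsilon$.

If the input has not ended, then $q\ge3\epsilon$, since the load is at most $q/4$. During its next $q$ additions the node's mean stays in $[1/6,5/6]$, so each raises its load by at least $1/72$. It can therefore accept at most 144 more waypoints. No node holds more than $5\epsilon$ waypoints, which proves the claim. □

## 6 Conclusions

We determined how far best-first merging can be from a globally minimal model. In every fixed dimension, including the seven used for robot waypoints, the worst ratio is $\Theta(\log\log\log\log n)$. The sequence of merges does not depend on $\epsilon$, so a single merge tree meets the upper bound at every threshold. The online procedure is equally $\epsilon$-compact and can be worse by a factor of nearly $n$.

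We have not optimized the dependence on the dimension. The inputs of Section 4 are far larger than any robot program, and serve to show that no constant bound is possible. Our results concern the number of states, and leave open how the choice of procedure affects prediction accuracy.
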